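\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{system}[theorem]{System}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{Undecidability of stabilizability for linear switched systems with invertible matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that pointwise stabilizability of discrete-time linear switched systems is undecidable for invertible, upper triangular $2\times2$ rational matrices. The matrices, whose number is large, can be fixed in advance up to scalar factors arbitrarily close to one. For invertible planar systems it is also undecidable whether the stabilizability radius equals the lower spectral radius, and whether it has the finiteness property. In dimension four, no algorithm approximates either radius within a constant factor, even for sets of at most $17$ nonsingular integer matrices. Earlier undecidability proofs for these radii use zero products, and hence singular matrices. The planar result comes instead from a program with real registers that simulates itself at smaller and smaller scales.
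\end{abstract}

\section{Introduction}

In many control problems the only available action is to select one of finitely many modes. The books \cite{SG,J} give an account of such switched systems and of the quantities that measure their growth. A basic task is to tell from the description of the modes whether some choice of them drives every state to the origin.

Given $\mathcal M=\{M_1,\dots,M_m\}\subset\mathbb R^{n\times n}$, we consider
\begin{equation}
x(t+1)=M_{\sigma(t)}x(t),\qquad \sigma(t)\in\{1,\dots,m\}.
\end{equation}
Write $\mathcal M^T$ for the set of products of length $T$. The lower spectral radius, or joint spectral subradius, is
\begin{equation}
\check\rho=\lim_{T\to\infty}\min_{A\in\mathcal M^T}\|A\|^{1/T}.
\end{equation}
The stabilizability radius of Jungers and Mason \cite{JM} is $\tilde\rho=\sup_x\tilde\rho_x$, where
\begin{equation}
\tilde\rho_x=\inf\{\lambda\ge0 \mid \text{some trajectory with } x(0)=x \text{ satisfies } \|x(t)\|=O(\lambda^t)\}.
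\end{equation}
The two radii correspond to two kinds of control.
\begin{itemize}
\item If $\check\rho<1$, one switching sequence serves all initial states, and the system is uniformly stabilizable.
\item If $\tilde\rho<1$, the system is pointwise stabilizable. This holds exactly when every state can be driven to the origin, and exactly when a stabilizing feedback exists \cite[Proposition 2.5 and Corollary 3.4]{JM}.
\end{itemize}
The radii can differ already in the plane \cite{SU}. Dettmann, Jungers and Mason \cite{DJM} gave lower bounds on $\tilde\rho$ for invertible matrices. Dettmann and Zhang \cite[Theorem 2.6]{DZ} proved that every set of $m$ matrices satisfies
\begin{equation}\label{DZ}
\check\rho/m\le\tilde\rho\le\check\rho .
\end{equation}
They also showed that $\tilde\rho=\check\rho$ for planar sets containing a singular matrix, and derived formulas for planar pairs of this kind. They asked for further cases of equality, for a test of $\tilde\rho=0$, and for more information on the finiteness property. Two examples indicate what is involved in deciding such questions.

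\begin{example}\label{exmortal}
Take $m$ integer matrices and multiply each by $2m$. If some product vanishes, then $\tilde\rho=\check\rho=0$. Otherwise $\check\rho\ge2m$, so $\tilde\rho\ge2$ by \eqref{DZ}.
\end{example}

\begin{example}\label{exdigits}
Consider the eleven invertible matrices
\begin{equation}
M_b=\frac12\begin{pmatrix}10&-b\\0&1\end{pmatrix}\quad(0\le b\le9),\qquad
M_{10}=\frac12\begin{pmatrix}1&5\\0&10\end{pmatrix}.
\end{equation}
All determinants are $5/2$, so $\check\rho>1$. However $\tilde\rho=1/2$. Powers of $M_{10}$ bring $z=x_1/x_2$ into $[0,1)$, after which one applies $M_b$ for the successive decimal digits $b$ of $z$. If $x_2=0$, one uses only $M_{10}$.
\end{example}

The existence of a zero product is the mortality problem. Paterson \cite{P} proved it undecidable in dimension three, and Quartz, Shevchenko, De Sterck and Liu \cite{QSDL} have recently done so in dimension two. By Example \ref{exmortal}, neither radius can be approximated, even in the plane, when singular matrices are allowed. The undecidability theorems of Tsitsiklis and Blondel \cite{TB} for $\check\rho$ and of Jungers and Mason \cite{JM} for $\tilde\rho$ are also reductions from mortality. None of these arguments applies to invertible matrices, which include all systems obtained by sampling continuous-time modes. We therefore ask:
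\begin{itemize}
\item Is stabilizability decidable for invertible matrices, at least in the plane?
\item Can the two radii be approximated for invertible matrices?
\end{itemize}
We know of no earlier answer to either question.

We answer the first negatively for pointwise stabilizability in the smallest possible dimension. Theorem \ref{main} gives a fixed list of invertible upper triangular $2\times2$ rational matrices for which it is undecidable which rational rescalings are stabilizable. These systems resemble Example \ref{exdigits}, and their lower spectral radius is an explicit constant. It follows that the equality $\tilde\rho=\check\rho$ and the finiteness property are undecidable for invertible planar systems. Theorem \ref{gap} answers the second question negatively in dimension four.

A related setting is that of weighted automata, whose comparison problem is undecidable \cite{K}. Daviaud, Guillon and Merlet \cite{DGM} deduced the undecidability of a threshold problem for the joint spectral radius of max-plus matrices. Their proof needs infinite entries, that is, forbidden transitions, and they show that the radius is exactly computable when all entries are finite and rational. In our planar systems the controller runs a weighted automaton on the digits of the initial state, but no transition is forbidden. We compensate by using incommensurable weights. Since $\tilde\rho$ involves all initial states, we then face an immortality problem, in which a computation may start anywhere. Hooper \cite{H} treated this problem for Turing machines, and \cite{BBKPT} treats piecewise affine maps. We need a version for translations in a compact region. Our proof adapts the self-simulation method of G\'acs \cite{G} and of Durand, Romashchenko and Shen \cite{DRS}. Irrational constants were used to encode counters in timed automata by Miller \cite{Mi}.

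Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $|\cdot|_\infty$ is the maximum norm, and $0\in\mathbb N$. An algorithm receives rational entries exactly.

Section 2 turns a problem about walks in boxes into planar stabilizability. Section 3 constructs the self-simulating program. Section 4 combines the two and draws consequences. Section 5, which is independent of these, concerns approximation in dimension four.

\section{Two dimensions: Triangular systems}

\subsection{Walks in boxes}

A box is a product of nonempty compact intervals, some of which may be points.

\begin{definition}
A box system in $\mathbb R^d$ with $p$ letters consists of boxes $G_1,\dots,G_p$ and vectors $\tau_1,\dots,\tau_p$. A finite or infinite word $a_0a_1\dots$ over $\{1,\dots,p\}$ is admissible if there are points $y(k)$ such that, for each position $k$ of the word,
\begin{equation}
y(k)\in G_{a_k},\qquad y(k+1)=y(k)+\tau_{a_k}.
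\end{equation}
The system is immortal if some infinite word is admissible. It has size at most $\epsilon$ if all $G_a$ and $G_a+\tau_a$ lie in $[-\epsilon,\epsilon]^d$.
\end{definition}

Every block of consecutive letters of an admissible word is admissible.

\begin{lemma}\label{compact}
An infinite word is admissible if all its finite prefixes are. A box system with arbitrarily long admissible words is immortal.
\end{lemma}
\begin{proof}
The possible starting points for the prefixes form a decreasing sequence of nonempty compact sets. This gives the first claim, and the second follows from it by K\"onig's lemma.
\end{proof}

Let $D=2d+1$. Define linear forms $\ell_0=0$, $\ell_i(y)=y_i$ and $\ell_{d+i}(y)=-y_i$ for $1\le i\le d$. For $0\le j,j'<D$, put
\begin{equation}\label{weights}
W_a(j,j')=\max_{y\in G_a}\bigl(\ell_{j'}(y+\tau_a)-\ell_j(y)\bigr).
\end{equation}
Then $W_a(0,0)=0$, and $|W_a(j,j')|\le2\epsilon$ if the size is at most $\epsilon$. A path along $a_0\dots a_{L-1}$ is any sequence $j_0,\dots,j_L$ in $\{0,\dots,D-1\}$. Its cost is $\sum_kW_{a_k}(j_k,j_{k+1})$.

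\begin{lemma}\label{paths}
Consider a finite word in a box system of size at most $\epsilon$.
\begin{enumerate}
\item If the word is admissible, every path along it costs at least $-2\epsilon$.
\item If it is not admissible, some path from $0$ to $0$ along it has negative cost.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, the $k$th term of the cost is at least $\ell_{j_{k+1}}(y(k+1))-\ell_{j_k}(y(k))$, and these differences telescope.

In the second case, put $S_k=\tau_{a_0}+\dots+\tau_{a_{k-1}}$. The boxes $G_{a_k}-S_k$ have no common point. Hence, in some coordinate, two of their intervals are disjoint. This gives $k<k'$ and $j\ne0$ with
\begin{equation}\label{neg}
\max_{G_{a_k}}\ell_j+\ell_j(S_{k'}-S_k)-\min_{G_{a_{k'}}}\ell_j<0 .
\end{equation}
Take the path that equals $j$ at positions $k+1,\dots,k'$ and $0$ elsewhere. By \eqref{weights}, its cost is the left side of \eqref{neg}.
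\end{proof}

\subsection{The associated switched system}

Fix a box system of size at most $1/4$. Let $B$ be the least power of two with $B\ge\max\{2^{11},12Dp\}$. Represent the letter $a$ by the base $B$ digit
\[
\delta_a=B/4+2Da\in[B/4,B/2].
\]
Call an integer \emph{coded} if it has the form $Bj+\delta_a-j'$ with $0\le j,j'<D$. For each $(j,a)$ these integers form a block of length $D$, and distinct blocks are separated by uncoded integers. In particular, the representation is unique. Set
\begin{equation}
c(b)=\begin{cases}W_a(j,j')&\text{if } b=Bj+\delta_a-j'\text{ is coded},\\-1&\text{otherwise.}\end{cases}
\end{equation}
Thus $-1\le c(b)\le1/2$.

\begin{system}\label{sys}
The set $\mathcal M$ consists of
\begin{equation}
E_b=2^{c(b)}\begin{pmatrix}B&-b\\0&1\end{pmatrix}\quad(b\in\mathbb Z,\ -D<b<BD),\qquad
F=\frac12\begin{pmatrix}1&B\\0&B\end{pmatrix}.
\end{equation}
\end{system}

Every determinant is at least $B/4$, and both eigenvalues of $E_0F$ equal $B/4$. Hence $\check\rho=\sqrt B/2$.

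Write a state with $x_2>0$ as $x=2^\kappa(z,1)^T$. The matrices act by
\begin{equation}\label{action}
E_b:(z,\kappa)\mapsto(Bz-b,\ \kappa+c(b)),\qquad
F:(z,\kappa)\mapsto(z/B+1,\ \kappa+\log_2B-1).
\end{equation}
By the digits of $z$ we mean the base $B$ digits of its fractional part. A string $\delta_{a_0}\dots\delta_{a_{L-1}}$ spells the word $a_0\dots a_{L-1}$. Strings containing other digits spell nothing.

\begin{lemma}\label{upper}
For every $L\ge1$ there is $\lambda_L<1$ with the following property. If $z\in[0,D)$ and $x=(z,1)^T$, then $\tilde\rho_x\le1$. If moreover no $L$ consecutive digits of $z$ spell an admissible word, then $\tilde\rho_x\le\lambda_L$.
\end{lemma}
\begin{proof}
Let $z$ have integer part $j$ and first digit $\delta$. For any $0\le j'<D$, the matrix $E_b$ with $b=Bj+\delta-j'$ belongs to $\mathcal M$. It deletes the first digit and changes the integer part to $j'$. We use only such moves, so $\|x(t)\|$ is comparable to $2^{\kappa(t)}$. After one move we may assume $j=0$.

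On a digit $\delta_a$ we can keep $j=0$ without changing $\kappa$. On any other digit $\delta$, the $D$ consecutive integers $\delta-j'$ do not form a coded block, so one of them is uncoded. We use that move and return to $j=0$ on the next digit. These two moves lower $\kappa$ by at least $1/2$. Thus $\kappa$ can be kept bounded above, and $\tilde\rho_x\le1$.

Under the second hypothesis, look at the next $L$ digits. If one is not of the form $\delta_a$, we lower $\kappa$ by $1/2$ within $L+1$ moves as above. Otherwise they spell a word that is not admissible, and we let the integer part follow the path in Lemma \ref{paths}(2). There are finitely many words of length $L$. So in either case we return to $j=0$ within $L+1$ moves, having lowered $\kappa$ by at least some $\gamma_L>0$. Repeating this gives $\lambda_L=2^{-\gamma_L/(L+1)}$.
\end{proof}

For a lower bound we must allow all switching sequences, including those that use $F$ or leave $[0,D)$.

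\begin{lemma}\label{lower}
If the box system is immortal, there is an initial state all of whose trajectories satisfy $\|x(T)\|\ge1/8$ for every $T$.
\end{lemma}
\begin{proof}
Let $a_0a_1\dots$ be admissible and put $\xi_k=\sum_{i\ge0}\delta_{a_{k+i}}B^{-i-1}$. Then
\begin{equation}\label{xi}
\xi_k\in[1/4,3/4],\qquad B\xi_k=\delta_{a_k}+\xi_{k+1}.
\end{equation}
Start from $(\xi_0,1)^T$ and make any $T$ steps. Suppose that $f$ of them use $F$, and call the others expansions. Define
\begin{equation}
\Phi=\kappa+\tfrac12\log_2\max\{1,|z|/(2D)\}.
\end{equation}
We have $\Phi(0)=0$ and $\|x(t)\|\ge2^{\Phi(t)}$, so it suffices to prove $\Phi(T)\ge-3$.

An expansion starting from $|z|\ge2D$ multiplies $|z|$ by at least $B/2$, because $|b|<BD$. It therefore does not lower $\Phi$. Any other expansion lowers $\Phi$ by at most $1$. A step $F$ divides $\max\{|z|,2D\}$ by at most $2B$, so it raises $\Phi$ by at least
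\[
\log_2B-1-\tfrac12\log_2(2B)\ge4 .
\]

Let $\nu(t)$ be the number of expansions minus the number of steps $F$ up to time $t$. Call an expansion \emph{fresh} if it takes $\nu$ above all its earlier values. The nonnegative quantity $\max_{t'\le t}\nu(t')-\nu(t)$ starts at zero. It rises by one at each $F$, falls by one at each expansion that is not fresh, and is otherwise unchanged. So at most $f$ expansions are not fresh. A fresh expansion can be followed only by another one or by $F$. Hence the fresh expansions form at most $f+1$ blocks of consecutive steps.

By \eqref{action}, there are integers $n_{t'}$ such that
\[
z(t)=B^{\nu(t)}\xi_0+\sum_{t'=1}^tn_{t'}B^{\nu(t)-\nu(t')}.
\]
At either end of a fresh expansion all these exponents are nonnegative, so $z(t)\in\xi_{\nu(t)}+\mathbb Z$.

Consider one block. While $z$ stays in $[0,D]$, a step takes $j+\xi_k$ to $j'+\xi_{k+1}$ with $0\le j,j'<D$. By \eqref{xi}, it uses $b=Bj+\delta_{a_k}-j'$. These steps form a path along an admissible word, so by Lemma \ref{paths}(1) they lower $\Phi$ by at most $1/2$ in total. Once $z$ is outside $[0,D]$, its distance from that interval is at least $1/4$. The next step of the block then gives $|z|\ge B/4-D\ge2D$, and the later steps do not lower $\Phi$. Counting $1$ for the exit and $1$ for the step after it, the block lowers $\Phi$ by at most $3$. Altogether,
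\[
\Phi(T)\ge4f-f-3(f+1)=-3.\qedhere
\]
\end{proof}

\begin{theorem}\label{reduction}
System \ref{sys} has $\tilde\rho=1$ if the box system is immortal, and $\tilde\rho<1$ otherwise. If no periodic infinite word is admissible, then $\tilde\rho_x<1$ for every $x\in\mathbb Q^2$.
\end{theorem}
\begin{proof}
The number $\tilde\rho_x$ is unchanged when $x$ is multiplied by a nonzero scalar, and $\tilde\rho_x\le\tilde\rho_{Fx}$. If $x_2=0$, then $Fx=x/2$. If $x_2\ne0$, powers of $F$ bring $z=x_1/x_2$ close to $B/(B-1)$, and hence into $[0,D)$. Lemma \ref{upper} now gives $\tilde\rho\le1$. In the immortal case, Lemma \ref{lower} gives equality. Otherwise, by Lemma \ref{compact}, there is an $L$ for which no word of length $L$ is admissible, and $\tilde\rho\le\max\{1/2,\lambda_L\}$.

If $x$ is rational, the resulting $z\in[0,D)$ has eventually periodic digits. If arbitrarily long strings of them spelled admissible words, Lemma \ref{compact} would give a periodic admissible infinite word. In the absence of such a word, Lemma \ref{upper} applies with some $L$ depending on $x$.
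\end{proof}

\section{A program that simulates itself}

\subsection{Programs and scales}

\begin{definition}
A program has real registers $y_1,\dots,y_R$ and finitely many lines, numbered from $0$. Each line has one of the following forms.
\begin{itemize}
\item Add $\theta$ to $y_i$ and go to line $q^+$, where $\theta$ is one of the symbols $\pm u,\pm v,\pm w$.
\item Test $y_i$: go to line $q^+$ if $y_i\ge0$, or to line $q^-$ if $y_i\le0$. Both are allowed if $y_i=0$.
\item Stop.
\end{itemize}
Given values of $u,v,w$, a run is a sequence of configurations $(q,y)$ obeying these instructions. It may start at any line with any $y\in\mathbb R^R$. It is called bounded if $|y|_\infty\le2w$ throughout.
\end{definition}

Let $\alpha=\log_2(3/2)$. Starting from $(1,\alpha)$, repeatedly replace a pair $a>b>0$ by the numbers $a-b$ and $b$, in decreasing order. Since $\alpha$ is irrational, this Euclidean algorithm never ends and its entries tend to zero. The larger entry falls by a factor of at most two at each step. For an integer $s\ge4$, let $(u_s,v_s)$ be the first pair with $u_s\le8^{-s}$, and put $w_s=2^{s+2}u_s$. These numbers lie in $\mathbb Z+\mathbb Z\alpha$ and satisfy
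\begin{equation}\label{scales}
\tfrac12\,8^{-s}<u_s\le8^{-s},\qquad 0<v_s<u_s,\qquad 2w_{2s}\le2^{3-4s}<u_s .
\end{equation}
A run at \emph{scale} $s$ uses $(u_s,v_s,w_s)$. We write $\theta_s$ for the value of a symbol $\theta$ at that scale.

\begin{lemma}\label{steps}
For each symbol $\theta$ there is a Turing machine which, given $s\ge4$, uses work space $O(s)$ and prints a finite word over $\{\pm u,\pm v\}$ with the following property. At scale $s$, the letters add up to $\theta_{2s}$, and all partial sums lie in $[-u_s,u_s]$.
\end{lemma}
\begin{proof}
The lower bound for linear forms in logarithms \cite[Theorem 3.1]{B} gives a constant $C$ such that
\begin{equation}\label{baker}
|n_1+n_2\alpha|\ge(|n_2|+2)^{-C}\qquad\text{for all }(n_1,n_2)\in\mathbb Z^2\setminus\{0\}.
\end{equation}
Hence, for integers with $O(s)$ bits, the sign of $n_1+n_2\alpha$ can be found from an approximation of $\alpha$ with $O(s)$ bits. The series for $\ln2$ and $\ln(3/2)$ give such an approximation in space $O(s)$.

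Each pair $(a,b)$ of the algorithm satisfies $(1,\alpha)^T=K(a,b)^T$, where $K=(k_{ij})$ is a nonnegative integer matrix of determinant $\pm1$. Thus
\[
k_{11},k_{21}\le1/a,\qquad k_{12},k_{22}\le1/b,\qquad b=|k_{11}\alpha-k_{21}|\ge(1/a+2)^{-C}.
\]
Up to the pair $(u_{2s},v_{2s})$, the entries of $K$ and $K^{-1}$ therefore have $O(s)$ bits. We can run the algorithm that far while storing only $K$, since every comparison is a sign computation of the kind above. Keeping also the matrix for scale $s$, we obtain integers $n_1,n_2$ with $O(s)$ bits such that $\theta_{2s}=n_1u_s+n_2v_s$.

Print the corresponding $|n_1|+|n_2|$ letters in the following order. While letters of both signs remain, choose a negative one if the current sum is positive, and a positive one otherwise. Then print the rest. The sum stays in $[-u_s,u_s]$ during the first phase. In the second it moves monotonically to $\theta_{2s}$, which lies in that interval by \eqref{scales}. Each choice is again a sign computation in space $O(s)$.
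\end{proof}

Fix a Turing machine $\mathcal T$ with an undecidable halting set in $\mathbb N$, and define
\begin{equation}
\mathcal H=\{(2N+1)2^k\mid \mathcal T\text{ halts on input }N\text{ within }k\text{ steps}\}.
\end{equation}
Membership of $s$ in $\mathcal H$ can be decided in space $O(s)$.

We use two classical facts about deterministic counter machines. These have finitely many counters with values in $\mathbb N$, which they can increment, decrement and test for zero. They may also print letters.
\begin{itemize}
\item Let $\varphi_e$ be a standard enumeration of the partial computable maps $\mathbb N\to\mathbb N^3$. A single counter machine $\mathsf{Univ}$ computes $\varphi_e(q)$ from $(e,q)$ \cite{Min}.
\item Suppose a Turing machine halts on each input $s$ using work space $O(s)$. Then a counter machine, given $2^s$ in one counter and zero in the others, can perform the same computation with all counters at most $2^s$ \cite{FMR,Ha}. (The work tape is cut into a bounded number of pieces, each held in a few counters.)
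\end{itemize}
The second fact gives counter machines $\mathsf{Step}_\theta$ for Lemma \ref{steps} and $\mathsf{Check}$ for membership in $\mathcal H$. A halting computation never repeats a configuration. So there is a fixed integer $r\ge1$ such that these machines take at most $2^{rs}$ steps.

\subsection{The construction}

Call a register \emph{clean} if its value is $4uc+\eta$ with $c\in\mathbb N$ and $|\eta|\le u$. We call $c$ its \emph{count} and $\eta$ its \emph{residue}. The program will compute with the counts, while the residues serve as the registers of its own copy at the next scale.

To increment or decrement a register, add $u$ or $-u$ four times. To \emph{load} it, add $w$, which raises the count by $2^s$ at scale $s$. To compare it with $ku$, for $k\in\{-1,1,2\}$, subtract $ku$, test, and add $ku$ back in either branch. The comparison with $2u$ serves as a zero test, with the outcome $y_i\ge2u$ read as ``positive''. To \emph{clear} a register, decrement it as long as it tests positive. To \emph{transfer} it to another register, also increment that register in each round. On clean registers these operations have their usual effect on the counts and preserve the residues.

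A counter machine started in an arbitrary state may run forever. We therefore use counter machines only through \emph{clocked calls}. Such a call first loads each of $r$ clock registers. It then runs the machine by the operations above, making a \emph{tick} before each instruction. A tick tests the clock registers in order, decrements the first that tests positive, and loads all the earlier ones. If none tests positive, the program stops. When the machine halts, the clock registers are cleared. If they begin clean with count zero, they count down in base $2^s+1$ and allow $(2^s+1)^r-1\ge2^{rs}$ ticks.

The registers of our program are $y_1$ and two disjoint \emph{banks}. Each bank has $r$ clock registers, two memory registers, and enough further registers for the counters of each of $\mathsf{Univ}$, $\mathsf{Check}$ and $\mathsf{Step}_\theta$. This fixes $R$. Number the finitely many operations ``add $\theta$ to $y_i$'', ``test $y_i$'' and ``stop''. A line is then described by a triple $(o,q^+,q^-)$, consisting of its operation and its destinations, with unused entries set to zero.

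For $e\in\mathbb N$, let $U_e$ be the following program, which begins at line $0$.
\begin{enumerate}
\item \emph{Inspect.} Compare each $y_i$, $i\ge2$, with $u$ and with $-u$. Stop unless the outcomes are $y_i\le u$ and $y_i\ge-u$. Transfer $y_1$ to the counter for the input $q$ of $\mathsf{Univ}$ in the first bank. Then subject $y_1$ to the same two comparisons.
\item \emph{Look up.} Increment the other input counter $e$ times, and make a clocked call of $\mathsf{Univ}$ in the first bank. Let $(o,q^+,q^-)$ be its output. Branch on $o$ by a finite chain of zero tests and decrements, and stop unless $o$ is an addition or a test. In the branch for an operation on $y_i$, fix a bank that does not contain $y_i$. Transfer $q^+$ and $q^-$ to its memory registers, and clear all other registers.
\item \emph{Check.} In that bank, load the input counter and make a clocked call of $\mathsf{Check}$. Stop if it reports membership in $\mathcal H$. Otherwise clear its counters.
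\item \emph{Execute.} If $o$ is a test, test $y_i$ and select $q^+$ or $q^-$ accordingly. If $o$ adds $\theta$, load the input counter and make a clocked call of $\mathsf{Step}_\theta$ in the same bank, adding each printed letter to $y_i$. Then clear its counters and select $q^+$.
\item \emph{Store.} Transfer the selected memory register to $y_1$, clear the other, and return to line $0$.
\end{enumerate}

The text of $U_e$ is computable from $e$. Hence the map sending $(e,q)$ to the description of line $q$ of $U_e$ is total and computable, if nonexistent lines are described as ``stop''. By Kleene's recursion theorem \cite{R}, there is an $e$ such that $\varphi_e(q)$ is this description for every $q$. Fix this $e$ and put $U=U_e$.

Since $U$ has finitely many lines, we can choose $s_0\ge4$ with the following property. For each line $q$, the computation of $\mathsf{Univ}$ on $(e,q)$ takes at most $2^{s_0}$ steps and keeps all counters at most $2^{s_0}$.

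\subsection{Infinite runs}

A \emph{pass} is a run of $U$ from line $0$ to the next visit to line $0$. It has at least two steps. Let $\iota_s(q,\eta)$ be the configuration at line $0$ with registers
\[
(4u_sq+\eta_1,\ \eta_2,\dots,\eta_R).
\]

\begin{lemma}\label{pass}
Let $s\ge s_0$.
\begin{enumerate}
\item Every infinite run of $U$ at scale $s$ visits line $0$ infinitely often.
\item If there is a pass at scale $s$, then $s\notin\mathcal H$. Each pass leads from some $\iota_s(q,\eta)$ to some $\iota_s(q',\eta')$, where $|\eta|_\infty\le u_s$ and $(q,\eta)\to(q',\eta')$ is a step of $U$ at scale $2s$.
\item If $s\notin\mathcal H$, every bounded step $(q,\eta)\to(q',\eta')$ at scale $2s$ arises in this way from a bounded pass at scale $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Apart from the return to line $0$, all cycles of the program lie within clearing loops, transfer loops and clocked calls. We show that each of these is left after finitely many steps, whatever the real values in the registers. Entering partway through a round or a tick only changes those initial values.

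A complete round of a clearing or transfer loop requires its register to be at least $2u_s$, and lowers it by $4u_s$. So there are finitely many rounds. A run that stayed forever in the machine part of a clocked call would make infinitely many ticks. Only ticks change the clock registers there, because the register receiving printed letters lies outside the bank. The last clock register is never loaded by a tick, and it is decremented only when it is at least $2u_s$. So it is decremented finitely often. After the last such time, the same argument applies to the preceding clock register, and so on. Hence there are finitely many ticks.

(2) Let $q$ be the number of rounds of the transfer in stage 1. Since the comparisons succeed, the pass starts at $\iota_s(q,\eta)$ with $|\eta|_\infty\le u_s$. All registers are therefore clean, and each completed call gives the correct result of its counter machine. In particular, stage 2 finds the description of line $q$ of $U$, which must be an addition or a test on some $y_i$. Stage 3 shows that $s\notin\mathcal H$.

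At the start of stage 4 the count of $y_i$ is zero, so $y_i=\eta_i$. A test thus has exactly the outcomes allowed at $(q,\eta)$. An addition changes $y_i$ by $\theta_{2s}$, by Lemma \ref{steps}. This may leave $y_i$ unclean, but $y_i$ is not tested again during the pass. Stage 5 adds $4u_sq'$ to $y_1$, where $q'$ is the selected line, and removes all other counts. The result is $\iota_s(q',\eta')$.

(3) Start from $\iota_s(q,\eta)$. By \eqref{scales}, $|\eta|_\infty\le2w_{2s}<u_s$, so stage 1 succeeds. The choices of $r$ and $s_0$ ensure that no clock runs out, and stage 3 succeeds because $s\notin\mathcal H$. As in (2), the pass can be completed to $\iota_s(q',\eta')$. All counts stay at most $2^s$. Comparisons displace a register by at most $2u_s$, and the partial sums of printed letters are at most $u_s$ in modulus. Hence $|y|_\infty\le w_s+3u_s\le2w_s$ throughout.
\end{proof}

\begin{theorem}\label{machine}
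Let $s=(2N+1)2^k\ge s_0$. If $\mathcal T$ halts on $N$, then $U$ has no infinite run at scale $s$. Otherwise it has arbitrarily long bounded runs at scale $s$. In neither case does it have a periodic infinite run at that scale.
\end{theorem}
\begin{proof}
After a finite initial segment, an infinite run at scale $s$ splits into passes. We check that the corresponding steps at scale $2s$ fit together. Suppose one pass ends at $\iota_s(q',\eta')$, and Lemma \ref{pass}(2) writes the start of the next as $\iota_s(q'',\eta'')$. Then $|\eta'_1|\le2u_s$ and $|\eta''_1|\le u_s$, so
\[
4u_s|q'-q''|=|\eta_1'-\eta_1''|\le3u_s .
\]
Hence $q'=q''$ and $\eta'=\eta''$. An infinite run at scale $s$ thus implies that $s\notin\mathcal H$, and produces an infinite run at scale $2s$. By induction, $2^js\notin\mathcal H$ for all $j$. This means that $\mathcal T$ does not halt on $N$.

If the run has period $L$, the run it produces has a period at most $L/2$. Repeating this is impossible, so there are no periodic runs.

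Finally, suppose that $\mathcal T$ does not halt on $N$. At scale $2^js$ there is a bounded run of one step, namely any addition from $y=0$. Applying Lemma \ref{pass}(3) at the scales $2^{j-1}s,\dots,s$ gives a bounded run of at least $2^j$ steps at scale $s$.
\end{proof}

\section{Two dimensions: Undecidability}

\subsection{Stabilizability}

For $s\ge s_0$ we express $U$ as a box system $\mathcal B_s$ in $\mathbb R^{R+1}$, using a coordinate $y_0$ for the line number. There is one letter for each addition line and one for each branch of each test line. For a letter leading from line $q$ to line $q'$, the box is given by
\[
y_0=qu_s,\qquad |y_i|\le2w_s\quad(1\le i\le R),
\]
together with the sign condition of the branch in the case of a test. The translation adds $(q'-q)u_s$ to $y_0$ and performs the addition of the line, if there is one.

Bounded runs at scale $s$ give admissible words, and infinite admissible words give infinite runs. Line numbers are at most $2^s$, so the size of $\mathcal B_s$ is at most
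\begin{equation}\label{size}
3w_s\le12\cdot4^{-s}<1/4 .
\end{equation}
Let $\mathcal M_s$ be System \ref{sys} for $\mathcal B_s$.

\begin{theorem}\label{main}
There are an integer $m$ and invertible upper triangular matrices $A_1,\dots,A_m\in\mathbb Q^{2\times2}$ with the following property. For every $\epsilon>0$, no algorithm decides, given positive rationals $c_1,\dots,c_m$ with $|c_i-1|<\epsilon$, whether $\{c_1A_1,\dots,c_mA_m\}$ is pointwise stabilizable.
\end{theorem}
\begin{proof}
The dimension and the letters of $\mathcal B_s$ do not depend on $s$. Neither, therefore, do $B$ and the set of coded integers. Let $A_1,\dots,A_m$ be the matrices of System \ref{sys}, with the factor $2^{c(b)}$ omitted when $b$ is coded. Then $\mathcal M_s=\{c_iA_i\}$, where each $c_i$ is $1$ or one of the numbers $2^{W_a(j,j')}$.

The maximum in \eqref{weights} is attained at a vertex of the box. So each weight has the form $n_1+n_2\alpha$, with integers $n_1,n_2$ computable from $s$. The corresponding factor $2^{n_1}(3/2)^{n_2}$ is rational. By \eqref{size}, all the factors tend to $1$ as $s\to\infty$.

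Fix $k$ so large that $2^k\ge s_0$ and $|c_i-1|<\epsilon$ whenever $s\ge2^k$. Given $N$, put $s=(2N+1)2^k$. By Theorem \ref{machine} and Lemma \ref{compact}, $\mathcal B_s$ is immortal exactly when $\mathcal T$ does not halt on $N$. Theorem \ref{reduction} gives
\begin{equation}\label{dichotomy}
\tilde\rho(\mathcal M_s)<1\ \text{ if $\mathcal T$ halts on $N$},\qquad
\tilde\rho(\mathcal M_s)=1\ \text{ otherwise}.
\end{equation}
An algorithm for stabilizability would thus decide the halting set of $\mathcal T$.
\end{proof}

\begin{remark}
Among planar upper triangular sets, those containing a singular matrix are easy. Suppose $M_0\in\mathcal M$ has a zero in one diagonal position, and let $(i,i)$ be the other position. The spectral radii of the products $M_0M^k$ give $\check\rho\le\min_{M\in\mathcal M}|M_{ii}|$. Starting from the $i$th basis vector gives the same number as a lower bound for $\tilde\rho$.
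\end{remark}

\subsection{Finiteness property and rational states}

Following \cite[Definition 4.8]{DZ}, a system has the finiteness property for $\tilde\rho$ if some product of length $T\ge1$ has spectral radius $\tilde\rho^{\,T}$.

\begin{corollary}
For sets of a fixed, sufficiently large number of invertible upper triangular $2\times2$ rational matrices, it is undecidable whether $\tilde\rho=\check\rho$. It is also undecidable whether the finiteness property holds for $\tilde\rho$.
\end{corollary}
\begin{proof}
Adjoin the identity matrix to $\mathcal M_s$. This does not affect Lemma \ref{lower}, so \eqref{dichotomy} still holds. Every product has determinant at least $1$, and hence spectral radius at least $1$, with equality for the identity. Therefore $\check\rho=1$, and each of the two properties is equivalent to $\tilde\rho=1$. Adjoining $2I,3I,\dots$ gives any larger number of matrices.
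\end{proof}

The obstruction to stabilizability in these systems is not visible at any single rational state.

\begin{corollary}
There is a finite set of invertible $2\times2$ rational matrices that is not pointwise stabilizable, although every state in $\mathbb Q^2$ can be driven to the origin at an exponential rate depending on the state.
\end{corollary}
\begin{proof}
Take $\mathcal M_s$ for an input $N$ on which $\mathcal T$ does not halt. If a periodic infinite word were admissible for $\mathcal B_s$, boundedness would force its translations to sum to zero over a period. This would give a periodic run, contrary to Theorem \ref{machine}. Now apply Theorem \ref{reduction}.
\end{proof}

\section{Four dimensions: Approximation of the radii}

Theorem \ref{main} concerns an exact threshold. In dimension four we can produce an arbitrarily large gap. We use Post's correspondence problem: given morphisms $g,h:\{1,\dots,5\}^*\to\{a,b\}^*$, is there a nonempty word $\omega$ with $g(\omega)=h(\omega)$? This is undecidable \cite{N}. Encodings of undecidable problems in a product of two free groups go back to Mihailova \cite{Mih}; see \cite{BP} for Post's problem. In place of a zero product we use a long expansion undone by a long contraction, a mechanism that also underlies the discontinuities of $\check\rho$ studied by Bochi and Morris \cite{BM}.

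Let $\Gamma$ be the free group on the nine letters $a,b,e_1,\dots,e_5,\mathsf s,\mathsf t$, and let $|\gamma|$ denote reduced length. In $\Gamma\times\Gamma$ define the following $17$ elements, where $1\le i\le5$:
\begin{equation}\label{pairs}
\begin{gathered}
P=(\mathsf t,\mathsf t),\qquad Q=(\mathsf s\mathsf t^{-1}\mathsf s^{-1},\ \mathsf s\mathsf t^{-1}\mathsf s^{-1}),\qquad X_i=(g(i),e_i),\\
Y_i=(\mathsf s\,h(i)^{-1}\mathsf s^{-1},\ \mathsf s\,e_i^{-1}\mathsf s^{-1}),\qquad Z_i=(g(i)h(i)^{-1}\mathsf s^{-1},\ \mathsf s^{-1}).
\end{gathered}
\end{equation}
For a nonempty word $\omega=i_1\dots i_ki$, we have
\begin{equation}\label{V}
V_\omega:=X_{i_1}\cdots X_{i_k}Z_iY_{i_k}\cdots Y_{i_1}=(g(\omega)h(\omega)^{-1}\mathsf s^{-1},\ \mathsf s^{-1}).
\end{equation}

\begin{lemma}\label{cancel}
Suppose the instance $(g,h)$ has no solution. If a product $(\gamma_1,\gamma_2)$ of the elements \eqref{pairs} contains $T'$ factors equal to $P$ or $Q$, then $|\gamma_1|+|\gamma_2|\ge T'$.
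\end{lemma}
\begin{proof}
Write out each coordinate letter by letter, and fix a sequence of cancellations that reduces it. When two letters cancel, all letters between them have already cancelled among themselves. Each $P$ supplies one letter $\mathsf t$ and each $Q$ one letter $\mathsf t^{-1}$. It suffices to show that no such letter is cancelled in both coordinates.

In either coordinate, the exponent sum of $\mathsf s$ is $-1$ for $Z_i$ and zero for the other elements. The string between the $\mathsf t^{-1}$ of a $Q$ and the $\mathsf t$ of a later $P$ therefore has negative exponent sum. So a $P$ can cancel only with a later $Q$. When it does, the factors $P,Q$ between them form a balanced sequence of opening and closing brackets. Hence the two factors are partners under the usual matching of brackets, which does not depend on the coordinate.

Suppose some pair of partners cancels in both coordinates, and choose such a pair at minimal distance. There is no $P$ or $Q$ between them, since it would belong to a closer such pair. The product $V$ between them equals $(\mathsf s^{-1},\mathsf s^{-1})$. By the exponent sum, $V=V'Z_iV''$, where $V'$ and $V''$ contain only factors $X_j,Y_j$. The second coordinate gives
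\[
V_2'\,(\mathsf s^{-1}V_2''\,\mathsf s)=1 .
\]
The conjugates $\mathsf s^ke_j\mathsf s^{-k}$ freely generate a subgroup of $\Gamma$. In this equation, $\mathsf se_j\mathsf s^{-1}$ occurs only with negative exponents, from factors $Y_j$ of $V'$. Likewise $\mathsf s^{-1}e_j\mathsf s$ occurs only with positive exponents, from factors $X_j$ of $V''$. So there are no such factors, and the equation forces $V=V_\omega$ for some $\omega$. Then \eqref{V} gives $g(\omega)=h(\omega)$, a contradiction.
\end{proof}

\begin{lemma}\label{pingpong}
For each integer $\Lambda\ge2$ there is an explicit homomorphism $\phi:\Gamma\to SL_2(\mathbb Z)$ with $\|\phi(\gamma)\|\ge\Lambda^{2|\gamma|}$ for all $\gamma$.
\end{lemma}
\begin{proof}
This is the usual ping-pong argument. Put $S_1=\left(\begin{smallmatrix}1&\Lambda+1\\0&1\end{smallmatrix}\right)$ and $S_2=S_1^T$, and send the $j$th generator to $S_1^jS_2S_1^j$. A reduced word of length $L\ge1$ becomes an alternating product of $2L+1$ nonzero powers of $S_1$ and $S_2$, with $S_1$ at both ends. If $|x_2|\ge|x_1|$ and $k\ne0$, the first coordinate of $S_1^kx$ has modulus at least $\Lambda|x_2|$, and the second is unchanged. The same holds for $S_2$ with the coordinates exchanged. Hence the image of $(0,1)^T$ has norm at least $\Lambda^{2L+1}$.
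\end{proof}

\begin{theorem}\label{gap}
Let $K\ge2$ be an integer. For sets of at most $17$ nonsingular $4\times4$ integer matrices, no algorithm distinguishes the cases
\begin{equation}
\tilde\rho=\check\rho=1\qquad\text{and}\qquad\check\rho\ge\tilde\rho\ge K,
\end{equation}
even when one of them is known to hold. In particular, no algorithm approximates either radius within a constant factor on this class.
\end{theorem}
\begin{proof}
Take $\Lambda=17K$. To each element $(\gamma_1,\gamma_2)$ of \eqref{pairs} assign the block diagonal matrix $\operatorname{diag}(\phi(\gamma_1),\phi(\gamma_2))$. Multiply the matrices for $X_i,Y_i,Z_i$ by $\Lambda$, and let $\mathcal M$ be the resulting set.

If $\omega$ is a solution, then $P^kV_\omega Q^k=(\mathsf s^{-1},\mathsf s^{-1})$ for every $k$. The corresponding matrix product does not depend on $k$, so $\check\rho\le1$. Nonsingular integer matrices send nonzero integer vectors to nonzero integer vectors, so $\tilde\rho\ge1$. Both radii therefore equal $1$.

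If there is no solution, consider a product of length $T$ with $T'$ factors equal to $P$ or $Q$. By Lemma \ref{cancel}, one coordinate has reduced length at least $T'/2$. By Lemma \ref{pingpong}, the matrix has norm at least $\Lambda^{T-T'}\Lambda^{T'}=\Lambda^T$. Thus $\check\rho\ge\Lambda$, and the inequality \eqref{DZ} of Dettmann and Zhang gives $\tilde\rho\ge\Lambda/17=K$.
\end{proof}

Dividing the matrices by $2$ shows that uniform stabilizability is also undecidable for invertible $4\times4$ rational matrices.

\section{Conclusion}

Excluding singular matrices does not make stabilizability decidable. Pointwise stabilizability is undecidable for invertible triangular systems in the plane, as are the equality of the two radii and the finiteness property. In dimension four, neither radius can be approximated for invertible systems.

Several questions remain. The number of matrices in Theorem \ref{main} is fixed but very large, and we have not estimated it. Is stabilizability decidable for pairs of invertible planar matrices, such as the example in \cite{SU}? The unstabilizable systems in our planar construction have $\tilde\rho$ exactly equal to one, so they do not rule out approximation. Can either radius be approximated for invertible matrices in dimensions two and three? Finally, is uniform stabilizability decidable for invertible planar systems?

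\end{document}
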